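# The Any-time Gap of Branch and Bound for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch and bound for Bayesian network structure learning can be stopped early, and it then reports a gap between its best network and its upper bound. This paper asks how fast that gap can close. With $n$ variables and at most $k$ parents per cached set, we show that branching on arcs reaches relative gap $\gamma$ within $(O(k\gamma^{-k}\ln((k+1)/\gamma)))^n$ cases, whatever the size of the cache. We then construct data sets on which every way of branching on arcs needs $\gamma^{-(1-o(1))(k-1)n}$ cases as $\gamma\to0$, for each $k\ge3$. This holds even if the bound is computed by linear programming with all cluster inequalities. For MDL or AIC scores on $N$ instances, with $N$ at least polylogarithmic in $n$, the worst-case cost of any fixed gap is $\min(N,n)^{\Theta(n)}$.

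## 1. Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph (DAG). Learning its structure from data usually means giving each variable a parent set so that the graph is acyclic and the sum of the local scores is largest. Dynamic programming does this in about $2^n$ steps (Silander & Myllymäki, 2006), but returns nothing until it ends. The branch and bound (B&B) of de Campos, Zeng and Ji (2009) was proposed as an any-time alternative. It stores the useful parent sets in a cache, bounds the optimum by letting each node take its best set, and splits cases by requiring or prohibiting arcs. Later solvers tighten the bound with cluster inequalities (Jaakkola et al., 2010; Bartlett & Cussens, 2017; Trösser et al., 2021) or by enforcing acyclicity inside small groups (Yuan & Malone, 2013).

How much work buys a given gap? The source paper bounds only the complete run, by the product of the cache sizes, which can be about $n^{kn}$. Any-time behavior has been studied experimentally (Malone & Yuan, 2013). There are also approximation algorithms that do not use B&B (Ziegler, 2008; Kundu et al., 2024), and lower bounds on B&B trees for other integer programs (Dey et al., 2023). We know of no rate, upper or lower, for the gap of B&B in structure learning.

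In the first part of the paper we show that, to reach gap $\gamma$, the base $n$ in $n^{kn}$ can essentially be replaced by $1/\gamma$. The reason is a dichotomy. Either a few prohibitions remove all the good parent sets of a node, or the node has so many disjoint good sets that moving a small random sample of nodes to the front of the ordering supplies one of them.

In the second part we show that this rate is right, up to replacing $k$ by $k-1$. The lower bound uses MDL or AIC scores of binary data, allows any rule for choosing arcs, and survives the tighter bounds just mentioned. In particular, there are data sets on which such a solver still reports a gap above 99% after more steps than dynamic programming needs to find the optimum.

Several tools are borrowed. Depth-first search was used to partition the acyclic subgraphs of a graph by Gessel and Sagan (1996). The alternative between many disjoint sets and a small blocking set goes back to Erdős and Rado (1960), and catching one of many disjoint sets in a sample is an argument of Katz and Trevisan (2000). The lower bound uses local sparsity, as in work on contagious sets (Feige et al., 2017), and an adversary in the style of Pudlák and Impagliazzo (2000) and Beyersdorff et al. (2010).

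## 2. Caches, cases and gaps

Let $V$ be a set of $n$ categorical variables, observed in $N\ge8$ complete instances. The local score $s_v(J)$ is the maximized log-likelihood of $v$ given the parent set $J$, minus $W$ times the number of free parameters. Here $W=(\ln N)/2$ for MDL and $W=1$ for AIC. The *gain* of $J$ is $g_v(J)=s_v(J)-s_v(\emptyset)$.

The cache of $v$ holds the permitted parent sets that are not beaten by a subset. We call them *entries*. Constraints may forbid arcs or limit in-degrees, so $\emptyset$ is always an entry and all entries have nonnegative gain. Let $k\ge1$ bound the size of the entries. By Theorem 1 of de Campos et al. (2009), a parent set with at least $N$ configurations beats its proper supersets, so we may take $k\le\lceil\log_2N\rceil$. Let $\mathrm{OPT}$ be the largest total gain of a DAG made of entries.

A *case* $H$ consists of a set of required arcs and a disjoint set of prohibited arcs. An entry of $v$ is *admissible* if it contains all required parents of $v$ and no prohibited one. The bound $b(H)$ is the sum over the nodes of the best admissible gain, or $-\infty$ if some node has no admissible entry.

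A *tree* starts from the case with no marks and repeatedly splits a case on an unmarked arc, which is required in one child and prohibited in the other. Cases whose required arcs contain a cycle are dropped. The *size* of the tree is the number of remaining leaves.

The published algorithm takes a cycle of the graph that attains $b(H)$. Its $j$-th subcase requires the first $j-1$ arcs of the cycle, prohibits their reversals, and prohibits the $j$-th arc. This is a sequence of splits, so every run builds a tree in our sense.

If the best DAG found has gain $g$ and the largest bound of a leaf is $\bar b$, the *gap* is $1-g/\bar b$. A tree *certifies gap $\gamma$* if

$$(1-\gamma)\,b(H)\le \mathrm{OPT}\quad\text{for every leaf }H.$$

A run that reports gap at most $\gamma$ has built such a tree. Measuring gaps in gains makes them invariant under adding constants to the scores. The percentages in the source paper refer to raw scores, and they can be much smaller when dependencies are weak, as they are in Section 5.

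For the lower bound we allow a stronger relaxation. Let $b_\ell(H)$ be the maximum of $\sum_{v,J}g_v(J)y_v(J)$ over probability distributions $y_v$ on the admissible entries, subject to two conditions.

- *Cluster inequalities.* For every nonempty $Z\subseteq V$, we have $\sum_{v\in Z}\sum_{J:\,J\cap Z=\emptyset}y_v(J)\ge1$.
- *Local acyclicity.* For every $Z$ with $|Z|\le\ell$, entries for the nodes of $Z$ can be drawn jointly, with marginals $y_v$, so that they never form a cycle.

Every DAG of admissible entries satisfies both conditions, so $b_\ell$ is a valid bound, and $b_\ell\le b$. Certification *for $b_\ell$* is defined as above, with $b_\ell$ in place of $b$.

## 3. Blocking sets and seeds

Fix $\gamma\in(0,1)$ and put

$$m=\left\lceil e\,\gamma^{-k}\ln\frac{k+1}{\gamma}\right\rceil .$$

The results of this section and the next hold for arbitrary nonnegative gains.

**Lemma 1** *Given a node $v$ and a set $F\subseteq V\setminus\{v\}$, one can compute in polynomial time a number $\tau_v(F)\ge0$, a set $B_v(F)\subseteq V\setminus(F\cup\{v\})$ of at most $k(m-1)$ nodes, and a list $\mathcal J_v(F)$ of entries of $v$, such that:*

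1. *every entry disjoint from $B_v(F)$ has gain at most $\tau_v(F)$;*
2. *the listed entries have gain at least $\tau_v(F)$, and their parts outside $F$ are pairwise disjoint;*
3. *the list has $m$ entries, or it has an entry contained in $F$.*

**Proof.** Scan the entries in order of nonincreasing gain. List $J$ if $J\setminus F$ is disjoint from all entries listed so far. Stop on listing an entry contained in $F$, or on listing the $m$-th entry. One of these happens because $\emptyset$ is an entry.

Let $\tau_v(F)$ be the gain of the last listed entry. Let $B_v(F)$ be the union of the sets $J\setminus F$ over the other listed entries. Every entry scanned before the last one meets $B_v(F)$, whether it was listed or skipped. This gives the first property, and the others hold by construction. □

Thus a few prohibitions bring the bound of $v$ down to $\tau_v(F)$. The next lemma shows that these values can nearly be attained, although the listed entries need not lie in $F$.

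**Lemma 2** *Suppose the graph in which each $v$ has parent set $F_v$ is acyclic. Then a DAG of entries with gain at least $(1-\gamma)\sum_v\tau_v(F_v)$ can be found in polynomial time.*

**Proof.** Make each node a *seed* independently with probability $\varepsilon=\gamma k/(k+1)$. Note that $\varepsilon^k\ge\gamma^k/e$. Say that $v$ *succeeds* if it is not a seed and some $J\in\mathcal J_v(F_v)$ has only seeds outside $F_v$. A successful node takes such an entry, and every other node takes $\emptyset$.

Seeds have no parents, and every arc between two non-seeds belongs to the given acyclic graph. So the result is a DAG.

The node $v$ fails with probability at most

$$\varepsilon+(1-\varepsilon^k)^m\le\varepsilon+\frac{\gamma}{k+1}=\gamma,$$

where the second term is unnecessary if a listed entry lies in $F_v$. Hence the sum of $\tau_v(F_v)$ over successful nodes has expectation at least $(1-\gamma)\sum_v\tau_v(F_v)$.

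The sets $J\setminus F_v$ are disjoint and avoid $v$. The success probability of $v$ therefore has a product formula, also after the status of some nodes is fixed. Fixing the nodes one at a time without lowering the conditional expectation gives the DAG. □

## 4. Any-time B&B algorithm

Besides its marks, each case carries a stack of nodes and a set $F$ of *released* nodes, both initially empty. The other nodes are *untouched*. Each stack node except the bottom one is a required parent of the node below it.

1. If $F=V$, the case is a leaf. Apply Lemma 2 to the recorded sets $F_v$ and update the best DAG. Otherwise, if the stack is empty, push the first untouched node.
2. Let $v$ be the top of the stack and compute $B_v(F)$.
3. For each $w\in B_v(F)$ such that $w\to v$ is not yet prohibited, do:
   - If $w$ is on the stack, prohibit $w\to v$, since requiring it would close a cycle.
   - If $w$ is untouched, split on $w\to v$. In the child that requires the arc, push $w$ and go to step 2. In the other child, continue the loop.
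4. Record $F_v=F$, pop $v$, add it to $F$, and go to step 1.

When $v$ is on top, its required parents have all been released. They are therefore outside $B_v(F)$, and step 3 marks only unmarked arcs.

**Theorem 1** *The procedure builds a tree of size at most $(4\min\{km,n\})^n$ and ends with gap at most $\gamma$. It uses polynomial time per leaf and can be run in polynomial memory.*

**Proof.** Consider a leaf $H$. The set $F_v$ consists of the nodes released before $v$, so these sets define an acyclic graph. All arcs from $B_v(F_v)$ into $v$ are prohibited. By Lemma 1, $b(H)\le\sum_v\tau_v(F_v)$. The DAG found in step 1 then has gain at least $(1-\gamma)b(H)$. This holds for every leaf, so the final gap is at most $\gamma$.

Let $\Lambda=\min\{km,n\}$. Each visit to step 2 ends either in a release or in one of at most $\Lambda$ pushes. Give the release weight $1/2$ and each push weight $1/(2\Lambda)$, and give a leaf the product of the weights along its path. The weights of the leaves sum to at most 1. Each path has $n$ releases and at most $n$ pushes, so each leaf has weight at least $(4\Lambda)^{-n}$. This bounds the size.

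Paths have polynomial length, and the tree can be traversed depth first. □

The DAG built at a leaf need not belong to that case. This freedom lets the procedure close cases whose relaxed optimum is still cyclic. If $\gamma$ is not known in advance, one can restart with $\gamma^{-k}=2,4,8,\dots$, and gap $\gamma$ is still reached within $(O(km))^n$ cases.

Step 3 may split on an arc that lies on no cycle. A weaker rate, still with a base independent of $n$, holds for the published branching step.

**Theorem 2** *The cycles in the published algorithm can be chosen so that a tree of size at most $(km)^{k^2n}$ certifies gap $\gamma$.*

**Proof.** For an entry $J$ of $v$, start with $F=\emptyset$. While $J$ meets $B_v(F)$, add to $F$ the first node of the intersection. Call the final set the *core* of $J$. It is a subset of $J$, and it satisfies $g_v(J)\le\tau_v(F)$ by Lemma 1. A core is built in at most $k$ steps with at most $k(m-1)$ alternatives each. So fewer than $(km)^k$ nodes occur in the cores of $v$.

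In a case with finite bound, take the cores of the entries attaining that bound. If they form an acyclic graph, Lemma 2 gives $(1-\gamma)b(H)\le\mathrm{OPT}$, and the case becomes a leaf. Otherwise branch on a cycle of the cores, which is also a cycle of the entries.

The required parents of $v$ then always occur in its cores. There are at most $k$ of them, because they lie in one entry. This leaves at most $(km)^{k^2}$ possibilities for each node, and distinct leaves have distinct sets of required arcs. □

## 5. Hard data sets

We now construct data in which every node has many disjoint, almost equally good parent sets. Few of the first nodes of an ordering can use one, but splits on arcs are slow to reveal this.

Take $k\ge2$ and $\beta,\theta,x,\rho\in(0,1)$ with $2\beta<\rho$. Define

$$L=\theta x^{-k}(x/11)^{1/\theta},\qquad M=L(\rho-2\beta)^k,\qquad d=\lfloor M/8\rfloor,\qquad h=\lfloor xn\rfloor .$$

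Throughout this section we assume

$$(1-\theta)x\ge\gamma+5\beta,\qquad \beta M\ge16,\qquad n\ge k^2L^2. \tag{1}$$

These imply $L\ge16/\beta$ and $xn\ge\beta n\ge16k^2L$. In particular, $\beta n\ge k+1$ and $h\ge xn/2\ge10$. Values for the parameters are chosen in Corollary 1.

### 5.1. Hypergraphs

**Lemma 3** *There is a family of $(k+1)$-subsets of $V$, called edges, such that:*

1. *two edges share at most one node, and each node lies in at most $\Delta=\lceil6L+2\log_2n\rceil$ edges;*
2. *every set of $h$ nodes contains at most $\theta h$ edges;*
3. *if $|U|\ge\rho n$, all but at most $\beta n$ nodes of $U$ lie in at least $2d$ edges contained in $U$.*

**Proof.** Include each $(k+1)$-set independently with probability $p=Lk!/n^k\le1$. For a binomial variable $X$ with mean $\mu$ we use the Chernoff bounds $\Pr(X\ge t)\le(e\mu/t)^t$ and $\Pr(X\le\mu/2)\le e^{-\mu/8}$.

*Degrees.* Each degree has mean at most $L$. Some degree exceeds $\Delta$ with probability at most $n2^{-\Delta}\le1/n$.

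*Intersections.* The expected number of ordered pairs of distinct edges sharing two or more nodes is at most $\binom n2(kL/n)^2\le n/2$. With probability at least $3/4$, at most $2n$ edges occur in such pairs. We delete these edges at the end.

*Small sets.* A set of $h$ nodes contains on average at most $Lx^kh/(k+1)$ edges. It contains $\theta h$ or more with probability at most

$$\left(\frac{eLx^k}{(k+1)\theta}\right)^{\theta h}\le(x/11)^h .$$

There are at most $(2e/x)^h$ such sets, so property 2 fails with probability at most $2^{-h}$.

*Large sets.* Let $t=\lceil\beta n\rceil$, and fix $Y\subseteq U$ with $|Y|=t$ and $|U|\ge\rho n$. The number of edges with one node in $Y$ and $k$ nodes in $U\setminus Y$ has mean at least

$$t\,\frac{(|U|-t-k)^k}{k!}\,p\ \ge\ tM\ \ge\ 16n .$$

There are at most $3^n$ pairs $(Y,U)$. Except with probability $(3/e^2)^n$, all these numbers exceed $tM/2$. After the deletions they still exceed $tM/2-2n\ge 2dt$. So every such $Y$ has a node in at least $2d$ edges inside $U$, which gives property 3.

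The four failure probabilities sum to less than 1. □

### 5.2. Scores

Call $J$ an *option* of $v$ if $v\notin J$ and $J\cup\{v\}$ is an edge. The options of a node are pairwise disjoint. We impose the structural constraint that every node has at most $k$ parents.

**Lemma 4** *There is $N_0=(2^kL\ln n)^{O(1)}$ with the following property. For every $N\ge N_0$ there are a binary data set with $N$ instances and a number $G>0$ such that, under MDL or AIC, for all $v$ and all $|J|\le k$,*

$$|g_v(J)-G|\le\beta G\ \text{ if $J$ is an option of $v$},\qquad |g_v(J)|\le\beta G\ \text{ otherwise.}$$

*In particular, every option is an entry.*

**Proof.** Color the edges greedily with $\chi=(k+1)\Delta$ colors, so that edges of the same color are disjoint. To draw an instance, pick a color uniformly. Then pick a uniform vector in $\{-1,1\}^V$ whose product over each edge of that color is 1.

For nonempty $A$ with $|A|\le k+1$, the product over $A$ has mean $1/\chi$ if $A$ is an edge, and mean 0 otherwise. Hence the mutual information between $v$ and $J$ is zero unless $J$ is an option. For an option it equals

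$$\iota=\tfrac12(1+\chi^{-1})\ln(1+\chi^{-1})+\tfrac12(1-\chi^{-1})\ln(1-\chi^{-1})\ \ge\ \frac1{2\chi^2}.$$

Put $\zeta=(\beta\iota/(12\cdot2^k))^2$ and $N_0=\lceil\zeta^{-2}(k+1)\ln(3n)\rceil$. This has the stated order because $1/\beta\le L$.

Draw $N\ge N_0$ independent instances. There are at most $(3n)^{k+1}$ assignments to sets of at most $k+1$ variables. By Hoeffding's inequality, all their frequencies are within $\zeta$ of their probabilities, except with probability $2(3n)^{-(k+1)}$. Fix a sample with this property.

If $a,a'\in[0,1]$ differ by $\delta\le1/2$, then $|a\ln a-a'\ln a'|\le\delta\ln(1/\delta)\le\sqrt\delta$. A mutual information is a signed sum of at most $6\cdot2^k$ such terms. So each empirical mutual information $\hat I$ is within $6\cdot2^k\sqrt\zeta=\beta\iota/2$ of its true value.

Finally, $g_v(J)=N\hat I-W(2^{|J|}-1)$, and the penalty is at most $2^k\sqrt N\le\beta\iota N/2$. The inequalities follow with $G=N\iota$. Since $\beta<1/2$, each option beats all its proper subsets. □

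### 5.3. Dealing with arbitrary branching

**Theorem 3** *On the data of Lemma 4, every tree that certifies gap $\gamma$ for $b_\ell$, with $\ell\le d/2$, has size at least $d^{(1-\rho)n}$.*

**Proof.** *The optimum.* Take the first $h$ nodes in a topological ordering of a DAG. Each of them that uses an option is the last node of an edge inside this set. By Lemma 3, at most $n-(1-\theta)h$ nodes use options in total. Using (1) and $h\ge xn-\beta n$,

$$\mathrm{OPT}\le G\,(n-(1-\theta)h+\beta n)\le(1-\gamma-3\beta)\,Gn. \tag{2}$$

*A random path.* Choose numbers $i_v\in\{1,\dots,d\}$ independently and uniformly. We walk down the tree, and along the way some nodes *commit* to options. Let $U$ be the set of uncommitted nodes, initially $V$. An option $J$ of $v\in U$ is *open* if $J\subseteq U$ and no arc from $J$ into $v$ is prohibited. At a split on $w\to v$, proceed as follows.

- If $v$ has committed to $J$, require the arc exactly when $w\in J$.
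- If $v\in U$ and $w$ lies in an open option $J$ of $v$, call the split *free*. If it is the $i_v$-th free split at $v$, require the arc and commit $v$ to $J$. Otherwise prohibit the arc.
- In all other situations, prohibit the arc.

The parents of a committed node commit later than it does, or never. So the required arcs stay acyclic, and the walk ends in a leaf that counts towards the size. Committed options stay admissible. For an uncommitted node, $\emptyset$ and all its open options are admissible.

*The bound stays large while $|U|\ge\rho n$.* Call $v\in U$ *rich* if it lies in at least $2d$ edges inside $U$. By Lemma 3, all but $\beta n$ nodes are committed or rich.

Suppose an option $J\subseteq U$ of $v\in U$ is not open. Since $U$ only shrinks, $J$ was open until the first of its arcs into $v$ was prohibited, so that split was free. There have been at most $d-1$ free splits at $v$, each concerning one option. A rich node therefore has at least $d+1$ open options.

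Define $y$ as follows. A committed node takes its option. A rich node puts mass $\beta$ on $\emptyset$ and spreads the rest uniformly over its open options. Every other node takes $\emptyset$. The value of $y$ is at least $(1-\beta)^3Gn\ge(1-3\beta)Gn$.

We claim that if $|Z\cap U|\le(d+1)/2$, then entries for $Z$ can be drawn with marginals $y_v$ and with no cycle. No cycle can pass through a committed node, because uncommitted nodes have only uncommitted parents. So it suffices to treat $Z'=Z\cap U$.

Order $Z'$ uniformly at random. Let $v\in Z'$ be rich, and let $J$ be an open option of $v$ with $j_J=|J\cap Z'|\ge1$. The node $v$ comes after all of $J\cap Z'$ with probability $1/(j_J+1)$. When it does, let $v$ pick $J$ with probability $(j_J+1)y_v(J)$. Because the options of $v$ are disjoint, these probabilities sum to at most

$$\sum_J\frac{2j_J}{d+1}\le\frac{2|Z'|}{d+1}\le1 .$$

With the remaining probability, $v$ picks an entry disjoint from $Z'$, in proportion to $y_v$. The marginals are correct, and all arcs inside $Z'$ follow the ordering. This proves the claim.

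The claim gives local acyclicity. It also gives the cluster inequality for $Z$ when $|Z\cap U|\le(d+1)/2$, since in every draw some node of $Z$ has no parent in $Z$. Otherwise $|Z\cap U|>(d+1)/2>1/\beta$, and the mass on empty sets gives the inequality.

So $y$ is feasible, and by (2),

$$(1-\gamma)\,b_\ell(H)\ge(1-\gamma)(1-3\beta)\,Gn>\mathrm{OPT}.$$

The current case $H$ cannot be a leaf.

*Counting.* The walk therefore makes more than $(1-\rho)n$ commitments. The path to a leaf determines which splits were free, so it determines $i_v$ for every committed $v$. Each leaf is thus reached with probability at most $d^{-(1-\rho)n}$. □

**Corollary 1** *Let $n\ge k^2\gamma^{-2k}$ and $N\ge((2/\gamma)^k\ln n)^A$, where $A$ is an absolute constant. Each statement below holds on some binary data set with $n$ variables and $N$ instances, under MDL or AIC with in-degree limit $k$.*

*(a) For every $\eta>0$, all sufficiently small $\gamma$ and all $k\ge3$, certifying gap $\gamma$ needs size at least $\gamma^{-(1-\eta)(k-1)n}$, even for $b_\ell$ with $\ell\le\gamma^{-k/2}$.*

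*(b) For every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $k$, certifying gap $\gamma$ needs size at least $2^{ckn}$, even for $b_\ell$ with $\ell\le2^{ck}$.*

**Proof.** For (a), let $\lambda=\ln(1/\gamma)$ and take

$$\beta=\gamma,\qquad \theta=1-1/\lambda,\qquad x=6\gamma\lambda,\qquad \rho=1/\lambda .$$

Then $(1-\theta)x=\gamma+5\beta$. As $\gamma\to0$, uniformly in $k$, we have $\ln M=(k-1)\lambda-o(k\lambda)$. Since $k\ge3$, this gives $\beta M\ge16$ and $d/2\ge\gamma^{-k/2}$ for small $\gamma$. It also gives $(1-\rho)\ln d=(1-o(1))(k-1)\lambda$.

For (b), let $a=(1-\gamma)/12$ and take $\beta=\theta=a$, $x=\gamma+6a$ and $\rho=\gamma+9a$. Then $(1-\theta)x\ge\gamma+5\beta$, and $M$ is a positive constant times $((\gamma+7a)/(\gamma+6a))^k$, which grows exponentially in $k$.

In both cases $L\le\gamma^{-k}$. So (1) holds, $N\ge N_0$ for a suitable $A$, and Theorem 3 applies. □

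As $\gamma\to0$, the size in Theorem 1 is at most $\gamma^{-(1+o(1))kn}$. Part (a) therefore places the exponent between $k-1$ and $k$. Part (b) gives the dependence on the sample size.

**Corollary 2** *Fix $\gamma\in(0,1)$, let $n\to\infty$, and let $N\ge(\ln n)^{2A}$. Over all data sets and in-degree limits, the worst-case size of the smallest tree certifying gap $\gamma$ under MDL or AIC is $\min(N,n)^{\Theta(n)}$. This holds with or without the cluster inequalities.*

**Proof.** With $k\le\lceil\log_2N\rceil$ we have $km=N^{O(1)}$, so Theorem 1 gives the upper bound. For the lower bound, apply Corollary 1(b) with $k=\lfloor c'\ln\min(N,n)\rfloor$. Choose $c'>0$ small enough that $(2/\gamma)^{kA}\le\sqrt N$ and $k^2\gamma^{-2k}\le n$. □

The source paper suggests that searching over orderings would be faster than searching over arcs. These data sets support that suggestion. Guess the set $Z$ of the first $h$ nodes and the last node of each edge inside $Z$. Prohibit the arcs entering $Z$ and the arcs from each such last node to the rest of its edge. These overlapping cases cover all DAGs, and there are at most $(2e(k+1)/x)^{xn}$ of them. In each one, even the simple bound $b$ is at most the right side of (2). By the proof of Theorem 3, a tree needs $d^{(1-\rho)n}$ leaves to reach that value.

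## 6. Conclusions

With a suitable choice of arcs, the gap of B&B after $T$ cases is roughly $T^{-1/(kn)}$, regardless of the size of the cache. On some data, no choice of arcs does better than roughly $T^{-1/((k-1)n)}$ while the gap is small and $n$ is large. Cluster inequalities and exact reasoning on small groups of nodes do not change this.

Three questions remain open. We have not decided between the exponents $k-1$ and $k$. If branching is restricted to cycles, as published, the lower bound still applies, but we have only the weaker upper bound of Theorem 2. Finally, the lower bound does not cover solvers that branch on whole parent sets or on positions in an ordering.
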